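\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cpl}{\textup{Cpl}}
\newcommand{\id}{\textup{id}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ad}[1]{\langle #1\rangle}

\title{Measurable Universality of a Piecewise Linear Transport Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We exhibit a piecewise linear cost on the plane, finite only for moves strictly to the right or strictly upward, that represents every nonnegative parametrized Borel minimization problem. The marginals are singular and vary continuously in total variation. In particular, the Kantorovich value of this cost is not Borel.

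The example is minimal in two respects. A nonnegative semialgebraic cost has a Borel value whenever one of the two spaces is the line. On Polish spaces, so does the minimum of a lower and an upper semicontinuous nonnegative cost, while our cost is the maximum of two such costs.

We also show that, for laws on $\R^d$ with $d\geq4$, the existence of a coupling concentrated on the strict coordinatewise order is complete analytic, and that optimal plans for a piecewise constant cost need not admit a Borel selection.
\end{abstract}

\section{Introduction}

We ask how simple a transport cost can be if its value is not a Borel function of the marginals. Toneian \cite{To26} showed that every nonnegative parametrized Borel minimization problem can be written as a transport problem, and deduced that transport values can fail to be Borel. In that construction the cost contains the objective function, and the non-Borel example contains a Borel set with non-Borel projection. One might therefore expect the difficulty to disappear for costs given by elementary formulas. Our main result is that a single piecewise linear cost on the plane already represents all such problems.

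For Polish spaces $X,Y$, a \emph{cost} is a Borel function $c:X\times Y\to[0,\infty]$. Given Borel probability measures $\mu\in\PP(X)$ and $\nu\in\PP(Y)$, with set of couplings $\cpl(\mu,\nu)$, its value is
\[
V_c(\mu,\nu):=\inf_{\pi\in\cpl(\mu,\nu)}\int c\,d\pi .
\]
Spaces of measures carry the weak topology unless we say otherwise. A function $G$ is \emph{lower semianalytic} if all sets $\{G<a\}$ are analytic. This holds for $G(p)=\inf_z g(p,z)$ with $g$ Borel on a product of Polish spaces, and for every $V_c$ \cite[proof of Lemma~3.3]{To26}.

On $\R^2\times\R^2$ define
\[
c_*(x,y):=\begin{cases}
0,& x_1<y_1,\ x_2=y_2,\\
\max(x_2,0),& x_1=y_1,\ x_2<y_2,\\
\infty,&\text{otherwise,}
\end{cases}
\qquad R_*:=\{c_*<\infty\}.
\]

\begin{theorem}[A universal cost]\label{intro:universal}
For every Polish space $P$ and every lower semianalytic $G:P\to[0,\infty]$ there are $\mu_p,\nu_p\in\PP(\R^2)$, continuous in $p$ for the total variation norm, such that
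\[
G(p)=V_{c_*}(\mu_p,\nu_p),\qquad p\in P.
\]
In particular, $V_{c_*}$ is not Borel.
\end{theorem}

No larger class of functions can be represented, since $V_{c_*}$ is itself lower semianalytic. A variant of the cost gives equal marginals (Remark~\ref{rem:equal}).

The idea is that the uniform law on an interval cannot be moved strictly to the right onto itself, but this becomes possible once an arbitrarily small mass may return from right to left. We place a copy of this problem at each node of a tree, so that mass can return at a node only if the problem at one of its children is solved. The problem at the root is then solvable exactly when the tree has an infinite branch.

Lower semicontinuous costs have Borel values \cite[Lemma~3.1]{To26}, and $c_*$ differs from such a cost only on the diagonal. The next theorem shows that there is little room for a simpler example. We call $c$ \emph{semialgebraic} if the set $\{c<\infty\}$ and the restriction of $c$ to it are semialgebraic.

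\begin{theorem}[Thresholds for Borel values]\label{intro:borel}\leavevmode
\begin{enumerate}[(i)]
\item Let $X,Y$ be Polish and let $\ell,\omega:X\times Y\to[0,\infty]$ be lower and upper semicontinuous, respectively. Then $V_{\min(\ell,\omega)}$ is Borel. For $X=Y=\R^2$, the function $V_{\max(\ell,\omega)}$ need not be Borel.
\item Let $m,n\geq1$. All semialgebraic costs on $\R^m\times\R^n$ have Borel values if and only if $\min(m,n)=1$.
\end{enumerate}
\end{theorem}

In particular, every upper semicontinuous cost has a Borel value, even if it takes the value $\infty$. Such costs can have a duality gap. We prove that one additional constraint of the form $\varphi(x)=\psi(y)$, depending on the marginals, closes the gap, and then apply Suslin's theorem. Bounded semialgebraic costs have Borel values in all dimensions (Remark~\ref{rem:bounded}).

Our construction also applies to stochastic dominance. For a Borel relation $R$, an \emph{$R$-coupling} is a coupling concentrated on $R$. We call a set \emph{complete analytic} if it is analytic and every analytic subset of a Polish space is a continuous preimage of it. Such a set is not Borel.

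\begin{theorem}[Strict stochastic dominance]\label{intro:strict}
Let $d\geq4$ and let $R$ be the relation ``$x\leq y$ coordinatewise and $x\neq y$'' on $\R^d$. The set of pairs $(\mu,\nu)$ that admit an $R$-coupling is complete analytic, even among measures on a fixed cube. The same holds for the relation $R_*$ on $\R^2$.
\end{theorem}

For the closed order $\leq$, Strassen's theorem \cite{St65,KKO77} characterizes these pairs by integrals of increasing functions. For the strict order in dimension $d\geq4$ there can be no Borel criterion at all. For $d=1$ the set is Borel by Theorem~\ref{intro:borel}. We do not settle $d=2$ and $d=3$.

Finally, we consider selection. By \cite[Theorem~3.9]{To26}, optimal plans for a Borel cost can be selected measurably outside a null set of parameters, provided they exist almost everywhere. The null set is needed even for a piecewise constant cost with Borel value.

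\begin{theorem}[Failure of Borel selection]\label{intro:selection}
Let $c=1-\ind{R_*}$. Then $V_c$ is Borel, but the set of pairs that admit an optimal plan is complete analytic. There is a family $(\mu_p,\nu_p)_{p\in[0,1]}$ on a fixed square, continuous in total variation, such that every pair has an optimal plan, but no Borel map $p\mapsto\pi_p$ selects one for every $p$.
\end{theorem}

The closest earlier results are those of \cite[Section~2]{To26}. The obstruction on the interval underlies Kellerer's example of a duality gap \cite[Example~2.5]{Ke84}, and the coding of trees by matching problems is familiar from countable graphs \cite{AMS92}. Beiglb\"ock and Schachermayer \cite{BS11} treat duality for almost everywhere finite Borel costs. We use the relaxed duality theorem of Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS12}. They also remark that, when $\{c=\infty\}$ is closed, the gap disappears if the dual constraint is imposed only almost surely under plans of finite cost \cite[Remark~3.6]{BLS12}. Our reduction to irreducible marginals is in the spirit of facial reduction \cite{BW81} and of the irreducible components of martingale transport \cite{BNT17}. Jaffe and Raban \cite{JR25} study Strassen's theorem for another non-closed relation, eventual domination of paths.

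\section{Measurable Universality in the Plane}\label{sec:universal}

We first describe the construction abstractly, since we will realize it in two geometries.

Let $\T$ be the set of finite sequences in $\N=\{0,1,\dots\}$, called \emph{nodes}. The root is $\emptyset$, the length of $u$ is $|u|$, and the children of $u$ are $un$, $n\in\N$. For $\beta\in\N^\N$, let $\beta|k$ be its initial segment of length $k$. Let $\T_u$ be the set of nodes that are not proper initial segments of $u$, let $*$ be one further index, and set
\[
Z_u:=[0,1)^{\{*\}\cup\T_u}.
\]
Let $\lambda_u$ be product Lebesgue measure on $Z_u$, and $\lambda_u^t$ its restriction to $\{z_*\geq t\}$. Separating the coordinate indexed by $u$, we write $Z_u=Z_u'\times[0,1)$ and $z=(z',z_u)$. Note that $Z_{un}=Z_u'$ for every $n$.

\begin{definition}\label{def:network}
Let $R$ be a Borel relation on a Polish space $X$, written $x\to y$. An \emph{$R$-network} consists of an integer $L\geq1$ and Borel injections with pairwise disjoint ranges
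\[
g_\emptyset:Z_\emptyset\to X,\qquad
g_u,\ q_u,\ e_u^0,\dots,e_u^L,\ f_u^1,\dots,f_u^L:Z_u\to X\quad(u\neq\emptyset).
\]
The image of $z\in Z_u$ under one of these maps \emph{belongs to} $u$ and has \emph{label} $z$. Points of types $g,e^i$ are \emph{sources}, and points of types $g,q,f^i$ are \emph{sinks}. We require the following.
\begin{enumerate}[(N1)]
\item For $u\neq\emptyset$, $z\in Z_u$ and $1\leq i\leq L$,
\[
e_u^0(z)\to g_u(z)\to q_u(z),\qquad e_u^{i-1}(z)\to f_u^i(z),\qquad e_u^i(z)\to f_u^i(z).
\]
For all $u$, $n$, $z'\in Z_u'$ and $0\leq s<t<1$,
\[
g_u(z',s)\to g_u(z',t),\qquad e_{un}^L(z')\to g_u(z',s)\to q_{un}(z').
\]
\item Suppose $x\to y$, where $x$ is a source belonging to $u$ with label $z$, and $y$ is a sink belonging to $v$ with label $w$. Then:
\begin{enumerate}[(a)]
\item $z_*=w_*$, and $z_i\leq w_i$ for all $i\in\T_u\cap\T_v$.
\item The nodes $u,v$ are equal, or siblings, or one is a child of the other. If $v$ is a child of $u$, then $y=q_v(w)$.
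\item If $x=g_u(z)$, then $v$ is a child of $u$, or $v=u$ and $z_u<w_u$, or $u\neq\emptyset$ and $y=q_u(z)$.
\end{enumerate}
\end{enumerate}
\end{definition}

Fix a network. Let $m=(m_u)_{u\in\T}$ be finite measures on the spaces $Z_u$ with summable masses. Define $\mu(m)$ as the sum, over all $u$, of the images of $m_u$ under the source maps of $u$. Define $\nu(m)$ likewise with the sink maps. Each node has equally many maps of both kinds, so $\mu(m)$ and $\nu(m)$ have the same mass.

The next two lemmas relate couplings to branches.

\begin{lemma}\label{lemma:branch}
Let $t\in[0,1)$, $\beta\in\N^\N$ and $b_0,b_1,\ldots>0$. If $m_\emptyset=b_0\lambda_\emptyset^t$ and $m_{\beta|k}\geq b_k\lambda_{\beta|k}^t$ for all $k\geq1$, then $\mu(m)$ and $\nu(m)$ admit an $R$-coupling.
\end{lemma}

\begin{proof}
After decreasing $b_1,b_2,\dots$, we may assume $\theta_k:=b_{k+1}/b_k<1$ for all $k$. At the node $\beta|k$, reserve the part $b_k\lambda^t_{\beta|k}$ of $m_{\beta|k}$. This includes all the mass at the root. Transport all unreserved mass within its own node, with unchanged label, along
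\begin{equation}\label{eq:off}
e^0\to g,\qquad g\to q,\qquad e^i\to f^i\quad(1\leq i\leq L).
\end{equation}
For $k\geq1$, move the reserved mass at $\beta|k$ along $e^{i-1}\to f^i$, $1\leq i\leq L$. The reserved sources $g,e^L$ and the reserved sinks $g,q$ remain.

Let $k\geq0$, $u=\beta|k$ and $v=\beta|(k+1)$. With $(z',s)$ distributed according to $b_k\lambda_u^t$, use the moves
\begin{align*}
g_u(z',s)&\to g_u(z',s+\theta_k)&&\text{for }s<1-\theta_k,\\
g_u(z',s)&\to q_v(z')&&\text{for }s\geq1-\theta_k,\\
e_v^L(z')&\to g_u(z',s)&&\text{for }s<\theta_k.
\end{align*}
They use exactly the reserved mass of $g_u$, both as a source and as a sink. At each of $q_v$ and $e_v^L$ they use $b_k\theta_k\lambda_v^t=b_{k+1}\lambda_v^t$, which is the reserved mass there. All moves are allowed by (N1).
\end{proof}

Given an $R$-coupling $\pi$ of $\mu(m)$ and $\nu(m)$, call $u\neq\emptyset$ \emph{idle} if $\pi$-almost every pair that starts at a point $g_u(z)$ ends at $q_u(z)$. Call the root idle if $m_\emptyset=0$. Every node with $m_u=0$ is idle.

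\begin{lemma}\label{lemma:idle}
A node that is not idle has a child that is not idle. In particular, if $m_\emptyset\neq0$ and an $R$-coupling exists, then there is $\beta\in\N^\N$ with $m_{\beta|k}\neq0$ for all $k$.
\end{lemma}

\begin{proof}
Suppose all children of $u$ are idle. Let $D$ be the set of points that belong to proper extensions of $u$. By (b), mass can enter $D$ only at the sinks $q_{un}$. Since $un$ is idle, these sinks are completely filled from $g_{un}$, whose range lies in $D$. Thus no mass enters $D$. Both marginals give the same mass to $D$, so no mass leaves it either.

Every point $x\notin D$ of the network has a label with a $u$-coordinate, which we denote by $\Phi(x)$. The integrals of $\Phi$ over the complement of $D$ agree for the two marginals, and $\Phi(x)\leq\Phi(y)$ along $\pi$ by (a). Hence $\Phi(x)=\Phi(y)$ for $\pi$-almost all pairs outside $D$. The first two alternatives in (c) therefore have mass zero, and $u$ is idle.
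\end{proof}

Let $(S_n)_{n\in\N}$ be analytic subsets of a Polish space $P$. Lemma~\ref{app:coding} provides continuous weights $a_u:P\to[0,1]$, with $a_\emptyset=\frac18$ and $\sum_{u\neq\emptyset}\sup a_u\leq\frac18$, such that
\begin{equation}\label{eq:coding}
p\in S_n\iff\text{there is $\beta$ with $\beta(0)=n$ and $a_{\beta|k}(p)>0$ for all $k$.}
\end{equation}

\begin{prop}\label{prop:feasible}
Given an $R$-network, let $\mu_p,\nu_p$ be the normalizations of $\mu(m),\nu(m)$ for $m_u=a_u(p)\lambda_u$. They are continuous in $p$ for the total variation norm, and they admit an $R$-coupling if and only if $p\in\bigcup_nS_n$. Consequently, the set of pairs that admit an $R$-coupling is complete analytic.
\end{prop}

\begin{proof}
The series defining the marginals converge uniformly in total variation, and their mass is at least $\frac18$. This gives continuity. The equivalence follows from the two lemmas and \eqref{eq:coding}. The set in question is analytic, being a projection of the Borel set $\{(\mu,\nu,\pi):\pi\in\cpl(\mu,\nu),\ \pi(R)=1\}$.
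\end{proof}

We now place a network in the plane. By Lemma~\ref{app:labels}, there are Borel injections $\xi_u:Z_u\to(-1,0)$ with disjoint ranges, strictly increasing in each coordinate, such that the range of $\xi_u$ lies to the left of that of $\xi_v$ whenever $|u|<|v|$. For $u\neq\emptyset$ and $z'\in Z_u'=Z_{u0}$, set
\[
\eta_u(z'):=-1-\xi_{u0}(z')\in(-1,0).
\]
Let $\eta_\emptyset:Z_\emptyset'\to(0,\infty)\setminus\N$ be any Borel injection. The maps $\eta_u$ are injective with disjoint ranges, and their values decrease with $|u|$.

For every node put $g_u(z):=(\xi_u(z),\eta_u(z'))$. For $u\neq\emptyset$ with parent $v$, write $\xi=\xi_u(z)$ and put
\begin{align*}
e_u^0(z)&:=(\xi,-3),& e_u^1(z)&:=(\xi-1,\xi-1),& e_u^2(z)&:=(\xi-2,\eta_v(z)),\\
f_u^1(z)&:=(\xi,\xi-1),& f_u^2(z)&:=(\xi-1,\eta_v(z)),& q_u(z)&:=(\xi,\eta_v(z)).
\end{align*}

\begin{lemma}\label{lemma:plane}
These maps form an $R_*$-network with $L=2$. Every allowed move from a source to a sink has $c_*$-cost zero.
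\end{lemma}

\begin{proof}
The first coordinate of a point determines its node and label, and the points with a given node and label are distinct. So the maps are injective with disjoint ranges. A horizontal or vertical line that contains a source and a different sink is of one of the following kinds.
\begin{itemize}
\item The column $x_1=\xi_u(z)$, $u\neq\emptyset$. From bottom to top it contains $e_u^0(z)$, $f_u^1(z)$, $g_u(z)$, $q_u(z)$.
\item The column $x_1=\xi_u(z)-1$. It contains $e_u^1(z)$ below $f_u^2(z)$.
\item The row $x_2=\xi_u(z)-1$. It contains $e_u^1(z)$ to the left of $f_u^1(z)$.
\item The row $x_2=\eta_u(z')$. From left to right it contains all $e_{un}^2(z')$, then all $f_{un}^2(z')$, then the points $g_u(z',s)$ in the order of $s$, and then all $q_{un}(z')$.
\end{itemize}
This list gives (N1). On the first three kinds of line, node and label are constant, and $g_u(z)$ can move only to $q_u(z)$. On the last kind, all labels agree outside the coordinate $u$, and $g_u(z',s)$ can move only to $g_u(z',t)$ with $t>s$ or to some $q_{un}(z')$. This gives (N2). All vertical moves start at negative height, so they are free.
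\end{proof}

To represent a function, we add a way of avoiding the problem at the root for a price.

\begin{proof}[Proof of Theorem~\ref{intro:universal}]
Use the planar network with
\[
\eta_\emptyset(z'):=\Bigl\lceil\frac1{1-z_*}\Bigr\rceil-\xi_{(0)}(z').
\]
This map is injective, since its fractional part is. As $0\leq\eta_\emptyset(z')-(1-z_*)^{-1}\leq2$, the function
\[
H(\tau):=\frac18\int_{\{z_*<\tau\}}\eta_\emptyset(z')\,\lambda_\emptyset(dz)
\]
is an increasing homeomorphism from $[0,1]$ onto $[0,\infty]$. Let $(t_n)$ enumerate the rationals in $(0,1)$, and take the weights $a_u$ for the analytic sets $S_n:=\{G<H(t_n)\}$. Set
\[
m^p_\emptyset:=\tfrac18\lambda_\emptyset,\qquad m_u^p:=a_u(p)\,\lambda_u^{t_{u(0)}}\quad(u\neq\emptyset).
\]
For $z\in Z_\emptyset$, introduce the source $\bar e(z):=(\xi_\emptyset(z),-3)$ and the sink $\bar q(z):=(\xi_\emptyset(z),\lceil\eta_\emptyset(z')\rceil)$. Define
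\begin{align*}
\mu_p&:=\mu(m^p)+\tfrac18\bar e_\#\lambda_\emptyset+\kappa(p)\,\delta_{(-5,-5)},\\
\nu_p&:=\nu(m^p)+\tfrac18\bar q_\#\lambda_\emptyset+\kappa(p)\,\delta_{(-4,-5)},
\end{align*}
where $\kappa(p)\geq\frac14$ makes the masses equal to one. These measures are continuous in total variation.

The row $x_2=-3$ contains no sinks, and rows of positive integer height contain no sources. Apart from the free move between the two atoms, the only new moves are therefore
\begin{equation}\label{eq:bypass}
\bar e(z)\to\bar q(z),\qquad \bar e(z)\to g_\emptyset(z),\qquad g_\emptyset(z)\to\bar q(z).
\end{equation}
The first two are free and the third costs $\eta_\emptyset(z')$.

Suppose $G(p)<H(t_n)$. Use the first move in \eqref{eq:bypass} for $z_*\geq t_n$ and the other two for $z_*<t_n$, and match the atoms. What remains are the network marginals with root measure $\frac18\lambda_\emptyset^{t_n}$. By \eqref{eq:coding} and Lemmas~\ref{lemma:branch} and~\ref{lemma:plane}, they can be coupled at no cost. The total cost is $H(t_n)$. Taking the infimum over such $n$ gives $V_{c_*}(\mu_p,\nu_p)\leq G(p)$, which is trivial if $G(p)=\infty$.

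Conversely, let $\pi\in\cpl(\mu_p,\nu_p)$ have finite cost, and let $\tau:=H^{-1}(G(p))$. Let $\rho$ be the distribution of the labels of the mass that uses the first move in \eqref{eq:bypass}. Each of the other two moves then carries $\frac18\lambda_\emptyset-\rho$. Deleting these moves and the atoms leaves an $R_*$-coupling of the network marginals with root measure $\rho$. By (N2)(a), we may restrict this coupling and its marginals to labels with $z_*<\tau$.

If $\rho(z_*<\tau)>0$, Lemma~\ref{lemma:idle} gives a branch $\beta$ along which all restricted measures are nonzero. For $n=\beta(0)$ this implies both $t_n<\tau$ and $p\in S_n$. The latter means $\tau<t_n$, a contradiction. Hence $\rho(z_*<\tau)=0$, and the third move costs at least $H(\tau)=G(p)$.

For the last assertion, take $G=1-\ind{S}$ with $S$ analytic and not Borel.
\end{proof}

\begin{remark}\label{rem:equal}
As in \cite{To26}, the marginals can be made equal. Let $b=(10,0)$, and let $\zeta_p$ be the average of $\mu_p$ and the translate of $\nu_p$ by $b$. Set $\tilde c(x,y)=2c_*(x,y-b)$ if $x_1\leq0<y_1$, set $\tilde c(x,y)=0$ if $y_1\leq0<x_1$, and set $\tilde c=\infty$ otherwise. A plan of finite cost exchanges the two half-planes, so $V_{\tilde c}(\zeta_p,\zeta_p)=G(p)$. The cost $\tilde c$ is again piecewise linear and independent of $G$.
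\end{remark}

\section{Strict Stochastic Dominance}

To realize a network in a partial order, we use antichains to enforce equality of labels.

\begin{lemma}\label{lemma:order}
The relation ``$x\leq y$ and $x\neq y$'' on $\R^4$ has a network with bounded range.
\end{lemma}

\begin{proof}
View a point of $\R^4$ as two blocks in $\R^2$, and put $\ad a:=(a,-a)$ and $o:=(-9,-9)$. For points belonging to $u$, let $[A;B]$ mean $(A,B)$ if $|u|$ is even and $(B,A)$ if $|u|$ is odd. For every node set $\rho_u:=1+\xi_{u0}:Z_u'\to(0,1)$. These maps are injective with disjoint ranges, and their values increase with $|u|$.

For $u\neq\emptyset$ with parent $v$ and $z\in Z_u$, abbreviate
\[
\rho=\rho_u(z'),\qquad\sigma=\rho_v(z),\qquad\alpha=2-\xi_u(z)\in(2,3).
\]
Both $\sigma$ and $-\alpha$ are strictly increasing in $z_u$. With $L=3$, define the points with node $u$ and label $z$ by
\begin{align*}
g&=[\ad\rho;(\sigma,-1)],& q&=[\ad\rho;\ad\sigma],\\
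e^0&=[\ad\rho;(\sigma,-\alpha)],& f^1&=[\ad\rho;\ad\alpha],\\
e^1&=[o;\ad\alpha],& f^2&=[\ad{\alpha+2};\ad\alpha],\\
e^2&=[\ad{\alpha+2};o],& f^3&=[\ad{\alpha+2};\ad\sigma],\\
e^3&=[(-\alpha,-9);\ad\sigma].
\end{align*}
Define $g_\emptyset$ by the same formula with $\sigma=z_\emptyset-1$.

The type of a point can be read from the ranges in which its entries lie. Its node and label are then determined by $\alpha$ if $\alpha$ occurs, and by the pair $\sigma<\rho$ otherwise. Thus the maps are injective with disjoint ranges.

The moves in (N1) within one node follow from the table. The points $e^3_{un}(z')$, $g_u(z',s)$ and $q_{un}(z')$ contain the block $\ad{\rho_u(z')}$ in the same position. Their other blocks increase in this order, because the number $\sigma$ at $u$ is smaller than every value of $\rho_{un}$. This proves (N1).

For (N2), let $x\leq y$ with $x\neq y$, where $x$ is a source and $y$ a sink. The source has exactly one block of the form $\ad a$. Every block of a sink has coordinate sum at most zero, so $y$ contains $\ad a$ in the same position.

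If $a>2$, then $x$ has type $e^1$ or $e^2$, and $y$ has the same node and label, so (N2) holds. Otherwise $a=\rho_u(z')$ for a unique $(u,z')$, and for some $n,k,s,t$,
\begin{gather*}
x\in\{e^3_{un}(z'),\ e^0_u(z',s),\ g_u(z',s)\},\\
y\in\{q_{uk}(z'),\ f^3_{uk}(z'),\ g_u(z',t),\ q_u(z',t),\ f^1_u(z',t)\}.
\end{gather*}
The labels agree outside the coordinate $u$, which settles the case $x=e^3_{un}(z')$.

If $x$ belongs to $u$, compare the other blocks of $x$ and $y$. The second entry of that block is larger than $-3$ for $x$ and smaller than $-4$ for $f^3_{uk}(z')$, so $y\neq f^3_{uk}(z')$. If $y$ is $g_u(z',t)$ or $q_u(z',t)$, the first entries give $s\leq t$. If $y=f^1_u(z',t)$, the second entries give $x=e_u^0(z',s)$ and $s\leq t$. This proves (a) and (b). Together with $x\neq y$, it also proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:strict}]
Apply Proposition~\ref{prop:feasible} to the network of Lemma~\ref{lemma:order}, appending zero coordinates if $d>4$. For $R_*$, use Lemma~\ref{lemma:plane} with the bounded function $\eta_\emptyset=-\xi_{(0)}$.
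\end{proof}

\section{Measurable Selection of Optimal Plans}

By Lemma~\ref{lemma:idle}, a coupling indicates where an infinite branch begins. This prevents Borel selection.

\begin{proof}[Proof of Theorem~\ref{intro:selection}]
Since $R_*$ is an $F_\sigma$ set, $V_c$ is Borel by Lemma~\ref{app:dualborel}. Hence the triples $(\mu,\nu,\pi)$ with $\pi$ optimal form a Borel set, and its projection is analytic.

Take the marginals of Proposition~\ref{prop:feasible} for the planar network with $\eta_\emptyset=-\xi_{(0)}$. Use the moves \eqref{eq:off} outside the root, and at the root shift $z_\emptyset$ by $\theta\in(0,1)$ modulo one. This plan costs at most $\theta$, so $V_c(\mu_p,\nu_p)=0$. The optimal plans are therefore exactly the $R_*$-couplings, and completeness follows from the proposition.

Now choose analytic sets $S_0,S_1$ covering $P=[0,1]$ whose complements cannot be separated by a Borel set \cite[Section~35.A]{Ke95}. Let $S_n=\emptyset$ for $n\geq2$. Every pair $(\mu_p,\nu_p)$ then has an optimal plan.

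Suppose $p\mapsto\pi_p$ were a Borel selection, and let $B$ be the set of $p$ for which the node $(0)$ is not idle under $\pi_p$. This condition says that $\pi_p$ charges a fixed Borel set, so $B$ is Borel. By Lemma~\ref{lemma:idle} and \eqref{eq:coding}, some node $(n)$ is not idle, and $p\in S_n$ for every such $n$. Thus $P\setminus S_1\subseteq B\subseteq S_0$, contrary to the choice of $S_0$ and $S_1$.
\end{proof}

\section{Costs with Borel Values}

In this section a \emph{pair} $M=(\mu,\nu)$ consists of finite measures on $X$ and $Y$ with a common mass $|M|$. Pairs are added componentwise, and $V_c$ extends to them by homogeneity. A \emph{subplan} of $M$ is a measure on $X\times Y$ whose marginals are at most $\mu$ and $\nu$. Subtracting these marginals from $M$ gives its \emph{remainder}.

Bounded Borel functions $\varphi,\psi$ are \emph{admissible} for $c$ if $\varphi(x)-\psi(y)\leq c(x,y)$ everywhere. Set
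\[
J_M(\varphi,\psi):=\int\varphi\,d\mu-\int\psi\,d\nu,\qquad
W_c(M):=\sup_{(\varphi,\psi)\text{ admissible}}J_M(\varphi,\psi).
\]
Then $0\leq W_c\leq V_c$, and $W_c$ is subadditive and positively homogeneous. Integrating the admissibility constraint shows that
\begin{equation}\label{eq:lsc}
W_c(M)\leq\liminf_k\int c\,d\pi_k
\end{equation}
whenever the marginals of $\pi_k$ converge setwise to $M$. The duality results that we need are stated in Theorem~\ref{app:duality}.

Fix $\ell$ and $\omega$ as in Theorem~\ref{intro:borel}. Let $\iota_A$ be zero on $A$ and $\infty$ elsewhere. If $\omega(x,y)<r$ with $r$ rational, then $\omega<r$ on the closure of a basic open rectangle around $(x,y)$. Using countable bases, we obtain a countable set $I_0$, nonempty closed sets $A_n,B_n$ and numbers $r_n\geq0$ with
\[
\omega=\inf_{n\in I_0}\bigl(r_n+\iota_{A_n\times B_n}\bigr).
\]
For $I\subseteq I_0$ put $c_I:=\min\bigl(\ell,\inf_{n\in I}(r_n+\iota_{A_n\times B_n})\bigr)$.

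\begin{definition}
An \emph{$I$-barrier} is a triple $(\varphi,\psi,h)$ of Borel functions $\varphi:X\to[0,1]$, $\psi:Y\to[0,1]$ and $h\in[0,1]^I$ such that
\begin{equation}\label{eq:barrier}
\varphi(x)\leq\psi(y)\ \text{ if }\ell(x,y)<\infty,\qquad
\varphi\leq h_n\text{ on }A_n,\qquad h_n\leq\psi\text{ on }B_n
\end{equation}
for all $n\in I$. It is \emph{tight} for $M$ if $J_M(\varphi,\psi)=0$. The pair $M$ is \emph{$I$-irreducible} if $W_{c_I}(M)<\infty$ and $h$ is constant for every $I$-barrier that is tight for $M$.
\end{definition}

A barrier satisfies $\varphi(x)\leq\psi(y)$ wherever $c_I$ is finite. All its positive multiples are therefore admissible, so
\begin{equation}\label{eq:hall}
W_{c_I}(M)<\infty\quad\Longrightarrow\quad J_M(\varphi,\psi)\leq0 .
\end{equation}

We first show that an irreducible pair can absorb small errors in finitely many rectangles.

\begin{lemma}\label{lemma:absorb}
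Let $M$ be $I$-irreducible, let $N\subseteq I$ be finite and nonempty, and let $\delta,\varepsilon>0$. Then
\[
W_{c_I}(\delta M+E)\leq\delta W_{c_I}(M)+\varepsilon
\]
for all pairs $E$ of sufficiently small mass whose components are concentrated on $\bigcup_{n\in N}A_n$ and $\bigcup_{n\in N}B_n$, respectively.
\end{lemma}

\begin{proof}
Write $W=W_{c_I}(M)$. For admissible $(\varphi,\psi)$, put $h_n:=\sup_{A_n}\varphi$ for $n\in I$, and $\Delta:=\max_Nh-\min_Nh$. Admissibility gives $\psi\geq h_n-r_n$ on $B_n$. We claim that there is $k\geq1$ such that
\begin{equation}\label{eq:coercive}
\Delta\leq k^2-kJ_M(\varphi,\psi)\qquad\text{for all admissible }(\varphi,\psi).
\end{equation}
This implies the lemma. Indeed, with $r=\max_Nr_n$ we have $J_E(\varphi,\psi)\leq|E|(\Delta+r)$. If $k|E|\leq\delta$, it follows that
\[
J_{\delta M+E}(\varphi,\psi)\leq(\delta-k|E|)J_M(\varphi,\psi)+|E|(k^2+r)\leq\delta W+|E|(k^2+r).
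\]

Suppose the claim fails. For each integer $k>W$ choose $(\varphi,\psi)$ violating \eqref{eq:coercive}, and write $\Delta_k$ for its $\Delta$. Then $\Delta_k>k(k-W)$, so $\Delta_k\to\infty$.

Let $T$ be the projection of $\R$ onto $[\min_Nh,\max_Nh]$. Both $T$ and $\id-T$ are nondecreasing and $1$-Lipschitz, so composing $(\varphi,\psi)$ with either preserves admissibility. Hence
\[
J_M(T\circ\varphi,T\circ\psi)\geq J_M(\varphi,\psi)-W\geq-\Delta_k/k.
\]
Apply the map $(T-\min_Nh)/\Delta_k$ to $\varphi$, $\psi$ and $h$. The resulting triple $(\varphi^k,\psi^k,h^k)$ takes values in $[0,1]$ and satisfies $J_M(\varphi^k,\psi^k)\geq-1/k$, as well as
\begin{gather*}
\varphi^k(x)\leq\psi^k(y)+\ell(x,y)/\Delta_k,\\
\varphi^k\leq h^k_n\ \text{ on }A_n,\qquad h^k_n\leq\psi^k+r_n/\Delta_k\ \text{ on }B_n.
\end{gather*}
Moreover, $h^k$ takes both values $0$ and $1$ on $N$.

Along a subsequence, $h^k$ converges pointwise to a nonconstant $h^\infty$, and $(\varphi^k,\psi^k)$ converges weakly in $L^2(\mu)\times L^2(\nu)$. By Mazur's lemma, a sequence of convex combinations of its tails converges almost everywhere. Let $\varphi^\infty,\psi^\infty$ be the pointwise upper limits of these combinations. The displayed inequalities show that $(\varphi^\infty,\psi^\infty,h^\infty)$ is an $I$-barrier, and $J_M(\varphi^\infty,\psi^\infty)\geq0$. By \eqref{eq:hall} it is tight, which contradicts irreducibility.
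\end{proof}

\begin{prop}\label{prop:nogap}
If $M$ is $I$-irreducible, then $V_{c_I}(M)=W_{c_I}(M)$.
\end{prop}

\begin{proof}
Write $c=c_I$. We may assume $|M|>0$ and, by Theorem~\ref{app:duality}(ii), $I\neq\emptyset$. Given $\varepsilon>0$, we construct a subplan $\pi$ whose remainder $M'$ is $I$-irreducible and satisfies
\begin{equation}\label{eq:step}
|M'|\leq\tfrac12|M|,\qquad\int c\,d\pi+W_c(M')\leq W_c(M)+2\varepsilon.
\end{equation}
Iterating with errors $\varepsilon2^{-j}$, $j\geq0$, and adding the subplans then gives a coupling of cost at most $W_c(M)+4\varepsilon$.

Choose a finite nonempty $N\subseteq I$ such that $A:=\bigcup_NA_n$ and $B:=\bigcup_NB_n$ satisfy
\[
\mu\Bigl(\bigcup_IA_n\setminus A\Bigr)+\nu\Bigl(\bigcup_IB_n\setminus B\Bigr)\leq\tfrac14|M|.
\]
Partition $X\times Y$ into $\Omega_1:=\{c=\ell\}$, $\Omega_2:=(A\times B)\setminus\Omega_1$ and the rest $\Omega_3$. Every point outside $\Omega_1$ lies in some $A_n\times B_n$ with $n\in I$. Thus every subplan gives mass at most $\frac14|M|$ to $\Omega_3$.

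Take subplans $\pi_k$ as in Theorem~\ref{app:duality}(i). The marginals of $\pi_k|_{\Omega_i}$ have densities bounded by one with respect to $\mu$ and $\nu$. Along a subsequence they therefore converge setwise to pairs $M_i$. We have $M=M_1+M_2+M_3$ and $|M_3|\leq\frac14|M|$, and the components of $M_2$ are concentrated on $A$ and $B$. By \eqref{eq:lsc},
\[
W_\ell(M_1)+W_c(M_2)+W_c(M_3)\leq W_c(M).
\]

By Theorem~\ref{app:duality}(ii), $M_1$ has a coupling $\gamma_1$ with $\int c\,d\gamma_1\leq\int\ell\,d\gamma_1=W_\ell(M_1)$. By part (i), $M_2$ has a subplan $\gamma_2$ of cost at most $W_c(M_2)+\varepsilon$ whose remainder $E$ has arbitrarily small mass. Using Lemma~\ref{lemma:absorb}, arrange that
\[
|E|\leq\tfrac1{16}|M|,\qquad W_c\bigl(\tfrac18M+\tfrac34E\bigr)\leq\tfrac18W_c(M)+\varepsilon.
\]
The subplan $\pi:=\frac34(\gamma_1+\gamma_2)$ has remainder
\[
M'=\tfrac18M+\bigl(\tfrac18M+\tfrac34E\bigr)+\tfrac34M_3,
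\]
and \eqref{eq:step} follows by subadditivity.

Each of the three summands of $M'$ has finite $W_c$. By \eqref{eq:hall}, a barrier that is tight for $M'$ is tight for each summand, and in particular for $M$. Hence $M'$ is $I$-irreducible.
\end{proof}

Next we reduce the general case to the irreducible one. Let $c=c_{I_0}=\min(\ell,\omega)$, and define on $(X\times[0,1])\times(Y\times[0,1])$
\[
\hat c\bigl((x,s),(y,t)\bigr):=c(x,y)+\iota_{\{s=t\}},\qquad Q:=\{c(x,y)<\infty,\ s>t\}.
\]
Let $\mathcal L$ be the set of pairs $\hat M=(\hat\mu,\hat\nu)$ of probability measures on these two spaces such that $\int s\,d\hat\mu=\int t\,d\hat\nu$ and no coupling of $\hat M$ charges $Q$. We say that $\hat M$ \emph{lifts} the pair formed by its marginals on $X$ and $Y$.

\begin{theorem}\label{theo:formula}
For $c=\min(\ell,\omega)$ and every $M\in\PP(X)\times\PP(Y)$,
\[
V_c(M)=\max\bigl\{W_{\hat c}(\hat M):\hat M\in\mathcal L\text{ lifts }M\bigr\}.
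\]
\end{theorem}

\begin{proof}
Let $\hat M\in\mathcal L$ lift $M$. By disintegration, every coupling of $M$ with finite cost lifts to a coupling of $\hat M$. Under the lifted coupling $s\leq t$ almost surely and the means agree, so $s=t$ almost surely. Thus $W_{\hat c}(\hat M)\leq V_{\hat c}(\hat M)\leq V_c(M)$.

For the converse, say that an $I_0$-barrier \emph{separates} $m,n\in I_0$ if $h_m\neq h_n$. For each two indices that are separated by a barrier tight for $M$, choose one such barrier. List the chosen barriers by $j=1,2,\dots$ and add them with independent random coefficients, uniform on $[0,2^{-j}]$. The sum is a tight barrier, and almost surely it separates all these pairs of indices. Fix such a sum $(\varphi,\psi,h)$, taking the zero barrier if the list is empty. Then
\[
\hat M:=\bigl((\id,\varphi)_\#\mu,(\id,\psi)_\#\nu\bigr)\in\mathcal L .
\]
We show $V_c(M)\leq W_{\hat c}(\hat M)$, and may assume that the right side is finite.

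Apply Theorem~\ref{app:duality}(i) to $\hat c$ and project to $X\times Y$. We obtain subplans $\pi_k$ of $M$, concentrated on $\{\varphi(x)=\psi(y)\}$, with masses tending to one and costs tending to $W_{\hat c}(\hat M)$. Their marginals converge to $M$ in total variation, so $\varphi_\#\mu=\psi_\#\nu$.

For $t\in[0,1]$ put $I(t):=\{n\in I_0:h_n=t\}$. By \eqref{eq:barrier}, the set $\{\varphi=t\}\times\{\psi=t\}$ meets $A_n\times B_n$ only if $n\in I(t)$. So $c=c_{I(t)}$ on this set, and in particular $c=\ell$ there if $I(t)$ is empty. For $t$ in the countable set $h(I_0)$, let $M_t:=(\mu|_{\{\varphi=t\}},\nu|_{\{\psi=t\}})$, and let $M_\circ:=M-\sum_tM_t$. Applying \eqref{eq:lsc} to the corresponding restrictions of $\pi_k$ and using Fatou's lemma gives
\begin{equation}\label{eq:blocks}
W_\ell(M_\circ)+\sum_{t\in h(I_0)}W_{c_{I(t)}}(M_t)\leq W_{\hat c}(\hat M).
\end{equation}

Each $M_t$ is $I(t)$-irreducible. To see this, let $(\varphi',\psi',h')$ be an $I(t)$-barrier that is tight for $M_t$. Let $\varphi''$ equal $0$, $\varphi'$ or $1$ according as $\varphi<t$, $\varphi=t$ or $\varphi>t$, and define $\psi''$ and $h''$ in the same way. Consider one of the inequalities \eqref{eq:barrier} for $(\varphi,\psi,h)$. If both sides equal $t$, the new triple inherits it from $(\varphi',\psi',h')$. Otherwise the new left side is $0$ or the new right side is $1$. So $(\varphi'',\psi'',h'')$ is an $I_0$-barrier. It is tight for $M$ because $\mu(\varphi>t)=\nu(\psi>t)$. By the choice of $h$, it separates no two indices in $I(t)$, so $h'$ is constant.

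By Proposition~\ref{prop:nogap} and Theorem~\ref{app:duality}(ii), we may replace $W$ by $V$ on the left of \eqref{eq:blocks}. Since $c\leq\ell$ and $c\leq c_{I(t)}$, adding nearly optimal couplings of the pieces gives $V_c(M)\leq W_{\hat c}(\hat M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:borel}]
(i) For finite $I$, the cost $c_I+\iota_{\{s=t\}}$ is lower semicontinuous. So $\hat c$ is a decreasing limit of such costs, and $W_{\hat c}$ is Borel by Lemma~\ref{app:dualborel}. The set $Q$ is $F_\sigma$, and no coupling of $\hat M$ charges it exactly when $V_{1-\ind Q}(\hat M)=1$. By the same lemma, $\mathcal L$ is Borel.

Theorem~\ref{theo:formula} now shows that $\{V_c>a\}$ is a continuous image of a Borel set for every $a\in\R$. Hence $\{V_c\geq a\}=\bigcap_k\{V_c>a-1/k\}$ is analytic. Its complement is analytic because $V_c$ is lower semianalytic. By Suslin's theorem, $V_c$ is Borel.

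For the maximum, let $\ell$ equal $c_*$ off the diagonal and zero on it. This is the minimum of two functions, each continuous on a closed set and infinite elsewhere, so it is lower semicontinuous. Let $\omega$ be $\infty$ on the diagonal and zero elsewhere. Then $c_*=\max(\ell,\omega)$, and Theorem~\ref{intro:universal} applies.

(ii) If $m,n\geq2$, apply $c_*$ to the first two coordinates. Otherwise we may assume $n=1$. By cell decomposition \cite[Chapter~3]{vdD98}, $\R^m$ has a finite partition into locally closed sets $C$ with the following property. The graphs of finitely many continuous functions $f_1<\dots<f_k$ on $C$ divide $C\times\R$ into graphs and bands, and on each of these $c$ is either finite and continuous or identically $\infty$.

Give $\R^m$ the topology of the disjoint union of the sets $C$. This topology is Polish and has the same Borel sets. The Borel sets of $\PP(\R^m)$ are also unchanged, since they are generated by evaluations \cite[Theorem~17.24]{Ke95}. The graphs are now closed and the bands are open. Let $\ell$ equal $c$ on the graphs and $\omega$ equal $c$ on the bands, both being $\infty$ elsewhere. Then $\ell$ is lower semicontinuous, $\omega$ is upper semicontinuous and $c=\min(\ell,\omega)$, so (i) applies.
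\end{proof}

\section{Appendix}

\subsection{Analytic sets and labels}

We use the following facts from \cite[Sections~14 and~15]{Ke95}. The analytic subsets of a Polish space $P$ are the projections of closed subsets of $P\times\N^\N$. They are stable under countable intersections. An analytic set with analytic complement is Borel (Suslin's theorem). A Borel injection between standard Borel spaces has Borel range and Borel inverse.

The first lemma is a continuous form of the usual representation of analytic sets by trees.

\begin{lemma}\label{app:coding}
For analytic sets $S_n\subseteq P$, there are continuous $a_u:P\to[0,1]$ with $a_\emptyset=\frac18$ and $\sum_{u\neq\emptyset}\sup a_u\leq\frac18$ that satisfy \eqref{eq:coding}.
\end{lemma}

\begin{proof}
For $F\subseteq P\times\N^\N$, let $F_u$ be the set of $p$ such that $(p,\beta)\in F$ for some $\beta$ extending $u$. Choose a closed $F$ with $F_{(n)}=S_n$ for all $n$, a compatible metric $d$ on $P$, and numbers $\varepsilon_u>0$ with sum at most $\frac18$. For $u\neq\emptyset$ put
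\[
a_u(p):=\varepsilon_u\max\bigl(0,1-|u|\,d(p,F_u)\bigr),
\]
with $a_u=0$ if $F_u$ is empty. If $(p,\beta)\in F$, all $a_{\beta|k}(p)$ are positive. Conversely, if they are all positive, there are $(p_k,\beta_k)\in F$ with $d(p,p_k)<1/k$ and $\beta_k|k=\beta|k$. Since $F$ is closed, $(p,\beta)\in F$.
\end{proof}

\begin{lemma}\label{app:labels}
There are Borel injections $\xi_u:Z_u\to(-2^{-|u|},-2^{-|u|-1})$, $u\in\T$, with disjoint ranges, that are strictly increasing in each coordinate.
\end{lemma}

\begin{proof}
Number the coordinates of $z\in Z_u$ as $z_0,z_1,\dots$. Let $d_k(s)$ be the $k$-th digit of the binary expansion of $s$ that does not end in ones. The map
\[
z\mapsto\sum_{i\geq0}\sum_{k\geq1}d_k(z_i)\,3^{-2^i(2k-1)}\in[0,\tfrac12]
\]
is Borel. The exponents are distinct and $3^{-j}>\sum_{l>j}3^{-l}$, so the map is injective and strictly increasing in each coordinate. Compose these maps with increasing affine maps onto pairwise disjoint subintervals of the prescribed intervals.
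\end{proof}

\subsection{Duality}

\begin{theorem}\label{app:duality}
Let $c:X\times Y\to[0,\infty]$ be Borel, with $X,Y$ Polish, and let $M$ be a pair.
\begin{enumerate}[(i)]
\item \cite[Theorem~1.2]{BLS12} If $W_c(M)<\infty$, there are subplans $\pi_k$ of $M$ whose masses tend to $|M|$ and whose costs tend to $W_c(M)$.
\item \cite{Ke84} If $c$ is bounded or lower semicontinuous, then $V_c(M)=W_c(M)$. In the lower semicontinuous case an optimal coupling exists.
\end{enumerate}
\end{theorem}

These references use integrable potentials. Truncating both $\varphi$ and $\psi$ at $\pm k$ preserves the constraint, so bounded potentials give the same dual value.

\begin{lemma}\label{app:dualborel}
If $c$ is the limit of a decreasing sequence of lower semicontinuous costs, then $W_c$ is Borel on $\PP(X)\times\PP(Y)$. If $c$ is also bounded, then $V_c$ is Borel. In particular, $V_{1-\ind Q}$ is Borel for every $F_\sigma$ set $Q$.
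\end{lemma}

\begin{proof}
Let $c_j\downarrow c$. Since potentials are bounded, Theorem~\ref{app:duality}(ii) and dominated convergence give
\[
W_c=\sup_kW_{\min(c,k)}=\sup_kV_{\min(c,k)}=\sup_k\inf_jV_{\min(c_j,k)}.
\]
Each $V_{\min(c_j,k)}$ is lower semicontinuous by \cite[Lemma~3.1]{To26}. For bounded $c$ we have $V_c=W_c$.
\end{proof}

\begin{remark}\label{rem:bounded}
For a semialgebraic cost, all sets $\{c<r\}$ are $F_\sigma$. So $c$ is a countable infimum of functions $r+\iota_F$ with $F$ closed, and Lemma~\ref{app:dualborel} applies. Thus bounded semialgebraic costs have Borel values. Also, the dual value $W_{c_*}$ is Borel, so the failure of measurability in Theorem~\ref{intro:universal} comes from the duality gap.
\end{remark}

\end{document}
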